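# What a Fixed Loss Cannot Ignore: Lower Bounds for Optimal Planning from Single Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

According to the value equivalence principle, a model can disregard most of its environment and still plan optimally. We ask whether such a model can be found by minimizing one fixed expected loss over single transitions. Consider goal-reaching environments with $n$ non-terminal states, $A$ actions and a known reward, whose transition tables have $nA(n+1)$ free entries. We prove that if near-minimizers of the loss return the optimal policy whenever it is unique, then the learner has at least $n^2(A-1)$ parameters. As $n$ and $A$ grow, this is all but a vanishing fraction of the table, whereas bootstrapped methods need only $nA$ parameters. The loss must be *tame*, a condition met by finite networks and objectives built from arithmetic, maxima, exponentials and logarithms. It need not be smooth or convex, and no value has to be predicted correctly.

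We also prove a finite-precision bound without tameness. If planning regret is at most a constant times the excess of a bounded loss, plus $\epsilon$, then the learner needs $(\frac12-o(1))\,n^2(A-1)\log_2(1/\epsilon)$ bits as $\epsilon\to0$, and this is nearly attained. At a fixed tolerance the situation is different: a penalized likelihood over a class of nearly linear description length plans near-optimally in every environment.

## 1 Introduction

An agent with limited capacity has to choose what to model. The value equivalence (VE) principle of Grimm et al. (2020) recommends keeping only what affects value-based planning. Grimm et al. (2021) developed this into *proper value equivalence* (PVE), and showed that a model which reproduces the values of all deterministic policies plans optimally, even if its transitions are wrong.

Such a model still has to be learned. The PVE loss contains the environment's value functions, which the agent does not observe. MuZero (Schrittwieser et al., 2020) substitutes its own estimates, so its objective moves during training. Grimm et al. (2021, Section 4) ask whether the effort spent on value functions would be better spent on functions that are available in advance. Behind this lies a more general question. **Is there any fixed loss on transitions whose minimizer is a small model that plans optimally?** Such a loss would reduce value-equivalent model learning to supervised learning.

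There is reason to expect one. An optimal policy is a discrete object with $n\log_2 A$ bits. It is unchanged by small errors in the values, and it does not depend on the details of the actions it avoids. The designer may also add auxiliary predictions and run a planner inside the loss.

We show that none of this helps if planning must be exactly optimal in every environment. Our results are as follows.

1. A tame loss on single transitions that consistently selects the optimal policy needs at least $n^2(A-1)$ parameters, while $nA(n+1)$ suffice (Theorem 1). On some open set of environments, its minimizer determines almost all the dynamics of the *suboptimal* actions. A weaker bound holds for trajectory fragments of fixed length (Corollary 1).
2. A corresponding bound holds in bits, for any bounded loss whose regret guarantee is better than a square root of the excess loss, once the additive slack is small enough (Theorem 2).
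3. If a fixed regret $\epsilon$ is acceptable, then $\tilde O\big(nA/((1-\gamma)^2\epsilon^2)\big)$ bits suffice, using a penalized log-likelihood with no value targets (Theorem 3).

## 2 Background

**Environments.** There are $n\ge1$ non-terminal states, $A\ge2$ actions and a discount factor $\gamma\in(0,1)$. There are also two terminal states, $\top$ and $\bot$, worth $1$ and $0$, and no other rewards. An environment is a transition kernel $p(s'\mid s,a)$. The set $\mathcal P$ of environments is convex, of dimension $nA(n+1)$.

For a deterministic policy $\pi$, the value function $v_\pi$ is the fixed point of
$$\mathcal T_\pi v(s)=\gamma\sum_{s'}p(s'\mid s,\pi(s))\,v(s'),\qquad v(\top)=1,\quad v(\bot)=0.$$
We write $v^*$ for the optimal value function and $\mathrm{Reg}(\pi,p)=\|v^*-v_\pi\|_\infty$.

A model $\tilde p$ is *sufficient for planning* if each of its optimal policies is optimal in $p$. This holds for PVE models with respect to all deterministic policies. It also holds for every model satisfying the $nA$ linear VE constraints
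$$\sum_{s'}\big(\tilde p(s'\mid s,a)-p(s'\mid s,a)\big)\,v^*(s')=0\qquad\text{for all } s,a. \tag{1}$$

**Learners.** Fix a distribution $\mu$ with full support on state-action pairs. A *learner* consists of a set $\Theta$ and, for each $\theta\in\Theta$, a loss $\ell_\theta(s,a,s')\in[0,\infty)$ and a deterministic policy $\pi_\theta$. Typically $\theta$ describes a model and $\pi_\theta$ is obtained by planning in it, but we allow any map $\theta\mapsto\pi_\theta$. The learner may depend on $n,A,\gamma$ and $\mu$, but not on $p$. Its risk and excess risk are
$$L(\theta,p)=\mathbb E_{(s,a)\sim\mu,\ s'\sim p(\cdot\mid s,a)}\big[\ell_\theta(s,a,s')\big],\qquad \mathcal E(\theta,p)=L(\theta,p)-\inf_{\theta'}L(\theta',p).$$
All our statements concern these population quantities.

**Tameness.** Counting real parameters requires some restriction, because one real number can encode any vector. We call a set or function *tame* if it is definable in a fixed o-minimal expansion of the real field (van den Dries, 1998). By Wilkie (1996), one may take everything defined by a finite formula using real constants, arithmetic, comparisons, $\exp$ and quantifiers over the reals. This covers ReLU and softmax networks, squared and logarithmic losses, norm penalties, and exact planning in a finite model.

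A learner is *tame with $d$ parameters* if $\Theta\subseteq\mathbb R^d$ and the maps $\theta\mapsto\ell_\theta(s,a,s')$ are tame.

## 3 Planning from a fixed loss

We require only that a good enough solution of the training problem yields the right decisions. This is calibration in the sense of Steinwart (2007).

**Definition 1 (Consistency).** A learner is *consistent* if, for every $p\in\mathcal P$ with a unique optimal policy, there is a $\delta>0$ such that $\pi_\theta$ is that policy whenever $\mathcal E(\theta,p)<\delta$.

The tolerance $\delta$ may depend on $p$ in any way.

For example, suppose that $\Theta$ is compact, that the loss and the model depend continuously on $\theta$, and that every minimizing model is sufficient for planning. Then planning in the model gives a consistent learner. Otherwise some minimizing sequence would return one fixed wrong policy, and that policy would be optimal for a minimizing model at a limit point of the sequence.

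Fix an action $a_0$, and let $\mathcal P_0\subset\mathcal P$ consist of the environments in which $a_0$ always ends the episode. This family has dimension $n^2(A-1)+nA$.

**Theorem 1.** *Let a learner be consistent and tame with $d$ parameters.*

*(i) Then $d\ge n^2(A-1)$.*

*(ii) There is a nonempty relatively open set $O\subset\mathcal P_0$, on which $a_0$ is the only optimal action in every state, with the following property. For each $p\in O$, the environments of $\mathcal P_0$ that share a risk minimizer with $p$ lie in an affine space of dimension at most $nA$.*

All proofs are in Appendix A.

Fitting the whole table by least squares is tame and consistent, and uses $nA(n+1)$ parameters. So the smallest possible parameter count $d^*$ satisfies
$$\Big(1-\frac1A\Big)\Big(1-\frac1{n+1}\Big)\ \le\ \frac{d^*}{nA(n+1)}\ \le\ 1 .$$

### The loss has to model actions that the agent will not take

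Part (ii) reverses the count given by value equivalence. At $p\in O$, the constraints (1) fix $nA$ coordinates of $\mathcal P_0$ and leave $n^2(A-1)$ free. A consistent tame loss fixes at least $n^2(A-1)$ and leaves at most $nA$ free. Only $n$ coordinates of $\mathcal P_0$ describe the optimal action, so nearly all of this capacity goes to actions that are rejected.

The proof studies the convex function $F(p)=-\inf_\theta L(\theta,p)$. Its gradients are limits of slopes of the risks, so its Hessian has rank at most $d$.

Let $y$ parametrize the values of the next states. When an action is about to tie with the best one, the loss must test that action's transition row against $y$. The gradient of $F$ in the transition rows therefore varies with $y$. Because the Hessian is positive semidefinite, the same variation can be produced by changing the transition rows with $y$ held fixed. This leaves $y$ free to be used again for another action. We start where all actions tie and break the $n(A-1)$ ties one at a time, each at a much smaller scale than the last. Every step adds $n$ to the rank.

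### Longer unrolls

Order-$k$ VE losses and MuZero use trajectory fragments. Suppose that $\ell_\theta$ sees $K$ consecutive transitions, stopped at termination, generated from a fixed start distribution and a fixed behavior policy.

**Corollary 1.** *A consistent tame learner on fragments of length $K$ has at least $\lfloor n/K\rfloor^2(A-1)$ parameters.*

This covers regression on any fixed finite set of functions. It also covers a tame MuZero-style objective that is minimized jointly over its predictions and its targets.

It does not cover training with stopped gradients, min-max objectives, or losses on pairs of independent transitions. Each of these can find the optimal policy with $O(nA)$ parameters. Fitted Q-iteration, for instance, does so through a sequence of regressions with moving targets.

## 4 Learning at finite precision

We now let $\Theta$ be any finite set, measure capacity by $\log_2|\Theta|$, and drop tameness. Objectives for model learning are often justified by an inequality that bounds a control error by the loss. We consider guarantees of the form
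$$\mathrm{Reg}(\pi_\theta,p)\ \le\ C\,\mathcal E(\theta,p)^{\alpha}+\epsilon\qquad\text{for all }\theta\in\Theta,\ p\in\mathcal P. \tag{2}$$

**Theorem 2.** *Let $\epsilon\in(0,1]$, and consider finite learners with losses in $[0,1]$.*

*(i) If (2) holds with $\alpha\in(\frac12,1]$ and $C\ge1$, then*
$$\log_2|\Theta|\ \ge\ n^2(A-1)\left[\Big(1-\frac1{2\alpha}\Big)\log_2\frac1\epsilon-\log_2\frac{2^{14}Cn^2}{\gamma^2}\right]-1 .$$

*(ii) There are constants $C,C'$, depending only on $n,A,\gamma,\mu$, such that for every $\epsilon$ some learner satisfies (2) with $\alpha=1$ and*
$$\log_2|\Theta|\le\tfrac12\,nA(n+1)\log_2\tfrac1\epsilon+C'.$$

For linear guarantees, the leading terms agree up to the same factor as in Theorem 1. Such a guarantee costs about $\frac12\log_2(1/\epsilon)$ bits for nearly every entry of the table.

### Likelihood suffices at a fixed tolerance

Theorem 2 is informative when $\epsilon$ is polynomially small in $C$ and $n$. At a fixed tolerance, a small class exists. Its awareness of values comes entirely from its parametrization.

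Put $\eta=(1-\gamma)\epsilon$. A parameter is a word $\theta$ whose letters are triples $(s,a,\sigma)$ with $\sigma=\pm1$. The empty word denotes the uniform kernel. Let $\tilde v_\theta$ be the optimal value function of the model $\tilde p_\theta$. Appending the letter $(s,a,\sigma)$ replaces row $(s,a)$ by the distribution proportional to
$$\tilde p_\theta(s'\mid s,a)\,\exp\big(\sigma\eta\,\tilde v_\theta(s')\big).$$
Let $\Theta$ consist of the words of length at most $8nA\ln(n+2)/\eta^2$, and let $\pi_\theta$ be any optimal policy of $\tilde p_\theta$.

**Theorem 3.** *Let $\mu$ be uniform, let $\epsilon\in(0,1]$, and use the loss*
$$\ell_\theta(s,a,s')=-\ln\tilde p_\theta(s'\mid s,a)+\frac{\eta^2|\theta|}{8nA},$$
*where $|\theta|$ is the length of the word. In every environment, each $\theta$ with $\mathcal E(\theta,p)\le\eta^2/(4nA)$ has $\mathrm{Reg}(\pi_\theta,p)\le\epsilon$. Moreover,*
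$$\log_2|\Theta|=O\!\left(\frac{nA\log^2(nA)}{(1-\gamma)^2\epsilon^2}\right).$$

The class need not contain any model close to $p$. If a model misjudges the expectation of its own value function, one more letter improves its penalized likelihood. A near-minimizer is therefore approximately value equivalent on the function it plans with.

## 5 Related work

Value-aware model learning (Farahmand et al., 2017; Farahmand, 2018) and value equivalence (Grimm et al., 2020, 2021, 2022) describe models that suffice for planning. Their losses use prescribed function classes, true values or moving targets. The mismatch between model losses and control (Lambert et al., 2020) has prompted a search for unified objectives (Eysenbach et al., 2022). The closest analysis is by Voelcker et al. (2025), who show that sampled MuZero-type losses are uncalibrated for stochastic models. Their correction keeps the bootstrapped targets.

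The failure of the squared temporal-difference error is the double sampling problem (Baird, 1995). Known remedies use a min-max objective (Antos et al., 2008), pairs of transitions (Feng et al., 2019), or reversible dynamics (Ollivier, 2018). These works treat particular losses and aim at values. Theorem 1 treats every tame loss on transitions and asks only for the optimal policy.

Counting the parameters of a consistent loss is the subject of elicitation complexity (Frongillo and Kash, 2021) and convex calibration dimension (Ramaswamy and Agarwal, 2016). We take from that literature the idea of studying the minimal risk as a function of the distribution. A standard lower bound there is the codimension of an affine set on which the answer is constant. By (1), that method gives at most $nA$ here. Differences between estimating equations and losses are studied by Dimitriadis et al. (2020), and linear versus square-root regret bounds by Frongillo and Waggoner (2021).

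Richens et al. (2025), Letcher et al. (2026) and Batra (2026) study how much of the dynamics can be recovered from behavior or values across many goals or rewards. We have one known reward, and the need for a model comes from the training method.

Our two constructions adapt existing ideas. Theorem 2(ii) uses a first-order correction as in doubly robust evaluation (Jiang and Li, 2016). Theorem 3 combines exponential feature induction (Della Pietra et al., 1997) with the observation that loss minimizers pass any test they could cheaply incorporate (Błasiok et al., 2024). We use the model's own value function as the test, so the test takes no bits to describe.

## 6 Conclusion and future work

Small models that plan optimally exist, and bootstrapping can find them. A fixed tame loss on single transitions cannot do so in every environment: exact consistency requires at least $n^2(A-1)$ parameters. At a fixed tolerance, a suitably parametrized likelihood is enough.

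These are worst-case results. The environments in Theorem 1(ii) may have very small action gaps, and we have not determined the capacity needed for a given gap. We also leave open the exact count between $n^2(A-1)$ and $nA(n+1)$, the best dependence on $K$, and the capacity needed for (2) when $\alpha\le\frac12$.

## A Appendix

### A.1 A family of stopping problems

All lower bounds use one family. A *row* is a pair $i=(s,a)$ with $a\ne a_0$, so there are $m=n(A-1)$ rows. The coordinates of the family are $y\in\mathbb R^n$ and, for each row, $x_i\in\mathbb R^n$ and $b_i\in\mathbb R$. Let $\Omega$ be the open box
$$|y_j|<\tfrac1{16},\qquad |x_{ij}|<\tfrac{\gamma}{16n},\qquad |b_i|<\tfrac1{16}.$$
Action $a_0$ leads from $s$ to $\top$ with probability $\frac12+y_s$, and otherwise to $\bot$. For a row $i=(s,a)$ and a non-terminal state $j$, set
$$p(j\mid s,a)=\frac1{4n}+\frac{x_{ij}}\gamma,\qquad p(\top\mid s,a)=b_i+\frac12+y_s-\frac\gamma{4n}\sum_j\Big(\frac12+y_j\Big)-\frac12\sum_jx_{ij}. \tag{3}$$
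The remaining mass goes to $\bot$. The first probabilities are positive and sum to less than $\frac5{16}$, and the second lies in $(0,\frac{21}{32})$. Thus (3) identifies $\Omega$ affinely with a relatively open subset of $\mathcal P_0$.

Let $\pi_0$ always take $a_0$. Its value is $v_0(s)=\gamma(\frac12+y_s)$. By (3), taking $a$ at $s$ and then following $\pi_0$ has value $v_0(s)+\gamma z_i$, where
$$z_i=b_i+\langle x_i,y\rangle .$$
In particular, $\pi_0$ is the unique optimal policy when all $z_i<0$.

For a policy $\pi$, let $z_\pi(s)=z_{(s,\pi(s))}$, taken to be $0$ if $\pi(s)=a_0$. Let $P_\pi$ be its transition matrix between non-terminal states, which depends only on $x$. Then
$$v_\pi-v_0=\gamma(I-\gamma P_\pi)^{-1}z_\pi,\qquad v^*(s)-v_0(s)\ge\gamma\max\{0,z_{(s,a)}\}. \tag{4}$$

Given a learner, put $F(p)=-\inf_\theta L(\theta,p)$. Each risk is affine in $p$, so $F$ is finite and convex, and $\mathcal E(\theta,\cdot)=L(\theta,\cdot)+F$. An affine function $\varphi\le F$ *touches at* $p$ if $\varphi(p)=F(p)$.

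### A.2 Standard facts

We use the following properties of tame sets (van den Dries, 1998, Chapters 3, 4 and 7; van den Dries and Miller, 1996).

- **(T1)** Anything defined from tame objects by a first-order formula is tame. This includes closures, images, infima, derivatives and subdifferentials.
- **(T2)** Tame sets have a dimension that is monotone, is the maximum over finite unions, and does not increase under tame maps. A tame subset of $\mathbb R^k$ has dimension $k$ exactly when it has interior. If $B\neq\emptyset$, then $\dim(\overline B\setminus B)<\dim B$.
- **(T3)** If a tame $B\subseteq\mathbb R^k\times\mathbb R^l$ has fibers of dimension at least $e$ over a nonempty open subset of $\mathbb R^k$, then $\dim B\ge k+e$.
- **(T4)** A tame function on an open set is $C^2$ outside a relatively closed tame set with empty interior. The image of a tame $C^1$ map on a tame manifold has dimension equal to the map's maximal rank.

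They have the following consequence.

- **(T5)** Let $B$ be tame and nonempty, and let $g$ be a point. The set of limits of $(g_k-g)/\lambda_k$, with $g_k\in B$ and $\lambda_k\downarrow0$, has dimension at most $\dim B$.

Indeed, $B'=\{(\lambda,v):\lambda>0,\ g+\lambda v\in B\}$ has dimension $\dim B+1$. Each such limit $v$ has $(0,v)\in\overline{B'}\setminus B'$, so (T2) applies.

For a finite convex function on an open set, subgradients exist and are locally bounded, and limits of subgradients are subgradients. The function is differentiable exactly where the subgradient is unique (Rockafellar, 1970, Sections 23–25).

Finally, we use a fact from linear algebra.

- **(P)** If $B\succeq0$ and $X^\top BX=0$, then $BX=0$. Consequently, for any index set $R$, the submatrix formed by the rows in $R$ has the same range as the principal block $B_{RR}$.

### A.3 Proofs

The first lemma is the only place where consistency is used.

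**Lemma 1.** *Let the learner be consistent. Let $p\in\Omega$ have all $z_i\le0$, and suppose $I=\{i:z_i(p)=0\}$ is nonempty. Then there are $i\in I$ and an affine $\varphi\le F$ such that $\varphi$ touches at $p$, but at no $p'\in\Omega$ that has the same $y$, all $z_j(p')\le0$, and $z_i(p')<0$.*

*Proof.* Choose a row $(s,a)\in I$. For large $k$, form $p_k$ from $p$ by raising $b_{(s,a)}$ by $k^{-2}$ and lowering every other $b_j$ by $k^{-1}$. Let $\pi_1$ take $a$ at $s$ and $a_0$ elsewhere. By (4), $v_{\pi_1}-v_0$ lies in $(0,2k^{-2})$ at $s$ and vanishes elsewhere. Every other row has advantage at most $-\gamma k^{-1}+2k^{-2}$ with respect to $\pi_1$. So $\pi_1$ is the unique optimal policy of $p_k$ for large $k$.

By consistency, choose $\theta_k$ with $\mathcal E(\theta_k,p_k)\le1/k$ and $\pi_{\theta_k}=\pi_1$. The affine functions $-L(\theta_k,\cdot)$ lie below $F$ and are within $1/k$ of it at $p_k\to p$. Since $p$ is interior, their coefficients are bounded. A subsequence converges to an affine $\varphi\le F$ that touches at $p$.

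Suppose $\varphi$ touched at a point $p'$ with all $z_j<0$. Then $\mathcal E(\theta_k,p')\to0$ along the subsequence, although $\pi_{\theta_k}\ne\pi_0$. This contradicts consistency at $p'$.

Now consider the touching points that have the same $y$ as $p$ and all $z_j\le0$. With $y$ fixed, each $z_j$ is affine, so these points form a convex set containing $p$. If for each $i\in I$ this set had a point with $z_i<0$, then the average of those points and $p$ would have all $z_j<0$. We have just excluded this. ∎

The second lemma shows that breaking one tie adds $n$ to the rank.

**Lemma 2.** *Let $U$ be an open ball with coordinates $(y,w,x,b)\in\mathbb R^n\times\mathbb R^l\times\mathbb R^n\times\mathbb R$. Put $z=b+\langle x,y\rangle$, and suppose $Z=U\cap\{z=0\}$ is nonempty. Let $F$ be tame and convex on $U$, and let*
$$f(y,w,x)=F(y,w,x,-\langle x,y\rangle)$$
*be its restriction to $Z$. Assume that:*

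*(a) $f$ is $C^2$ and $\operatorname{rank}\nabla^2_wf\ge\rho$ everywhere;*

*(b) for each $p\in Z$, some affine $\varphi\le F$ touches at $p$, but at no point with the same $y$ and $z<0$.*

*Then on some nonempty open subset of $U^-=U\cap\{z<0\}$, $F$ is $C^2$ and $\operatorname{rank}\nabla^2_{(w,x,b)}F\ge\rho+n$.*

*Proof.* We may replace $U$ by any smaller ball centered on $Z$. The points of $U^-$ near which $F$ is not $C^2$ form a tame set of dimension at most $\dim Z$. By (T2), the closure of this set does not contain $Z$. After shrinking $U$, we may therefore assume that $F$ is $C^2$ on $U^-$.

Let $\mathcal G$ be the closure of the image of $U^-$ under $\nabla_{(w,x,b)}F$. It suffices to prove
$$\dim\mathcal G\ge\rho+n. \tag{5}$$
Indeed, (T2) and (T4) then show that the $(w,x,b)$ rows of $\nabla^2F$ have rank at least $\rho+n$ at some point, and hence on an open set. By (P), so does their principal block.

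Write $u=(y,w,x)$ and $\iota(u)=(u,-\langle x,y\rangle)$. If $g$ is a subgradient of $F$ at $\iota(u)$, then $f-\langle g,\iota(\cdot)\rangle$ is minimized at $u$. The first-order conditions give
$$g_y=\nabla_yf+g_bx,\qquad g_w=\nabla_wf,\qquad g_x=\nabla_xf+g_by. \tag{6}$$
In particular, $g_b$ determines $g$. The second-order condition gives
$$B_{g_b}\succeq0,\qquad\text{where }B_t=\nabla^2f(u)+tJ\ \text{ and }\ J(X_y,X_w,X_x)=(X_x,0,X_y). \tag{7}$$

**Case 1: $F$ is not differentiable at some point of $Z$.** At that point, (7) holds for two values $t\ne t'$. The $(w,x)$ block of both $B_t$ and $B_{t'}$ is $\nabla^2_{(w,x)}f$.

Let $(X_w,X_x)$ be in the kernel of this block, and put $X=(0,X_w,X_x)$. By (P), $B_tX=B_{t'}X=0$. Hence $JX=0$, so $X_x=0$, and then $X_w\in\ker\nabla^2_wf$. By (a), the block has rank at least $\rho+n$.

Keep $y$ fixed at its value at that point. By (T4), the image of $(w,x)\mapsto\nabla_{(w,x)}f$ has dimension at least $\rho+n$. Every point of $Z$ has a subgradient that is a limit of gradients from $U^-$. So by (6), this image is contained in the image of $\mathcal G$ under the fixed linear map
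$$(g_w,g_x,g_b)\mapsto(g_w,\ g_x-g_by).$$
This proves (5).

**Case 2: $F$ is differentiable at every point of $Z$.** Then $\nabla_{(w,x,b)}F$ exists and belongs to $\mathcal G$ throughout $U\cap\{z\le0\}$.

By (a) and convexity in $w$, after shrinking $U$ we can split the coordinates as $w=(w_1,w_2)$, with $w_1\in\mathbb R^\rho$ and $\nabla^2_{w_1}f\succ0$. Put $t(u)=\partial_bF(\iota(u))$ and
$$\Psi(u)=\nabla_{(w_1,x,b)}F(\iota(u))=\big(\nabla_{w_1}f,\ \nabla_xf+ty,\ t\big).$$
Shrinking again, we may assume that $t$ is $C^1$ and that $\Psi$ has constant rank.

*Step 1: each fiber of $\Psi$ contains many values of $y$.* Let $e\in\mathbb R^n$. By (7) and (P), there is a vector $X$, depending linearly on $e$, such that $X_y=e$ and the $w$ and $x$ components of $B_{t(u)}X$ vanish. Differentiating $\Psi$ in this direction gives
$$D_X\Psi=(D_Xt)\cdot(0,y,1).$$
Imposing $D_Xt=0$ is at most one linear condition on $e$. So $\ker D\Psi$ projects onto a subspace of $y$-space of dimension at least $n-1$. By the constant rank theorem and (T4), every nonempty fiber of $\Psi$ projects onto a tame set of $y$'s of dimension at least $n-1$.

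Fix a value $(c,g^0)$ of $\Psi$, with $c\in\mathbb R^\rho$ and $g^0\in\mathbb R^{n+1}$. Let $Y$ be the projection of its fiber, and define
$$\mathcal G_c=\{(g_x,g_b):g\in\mathcal G,\ g_{w_1}=c\}.$$

*Step 2: each $y\in Y$ gives a tangent direction of $\mathcal G_c$ at $g^0$.* Let $p=(y,w,x,b)\in Z$ correspond to a point of the fiber. Let $p'$ range over a small closed ball around $p$ in the coordinates $(w_1,x,b)$, with $y$ and $w_2$ fixed. Define
$$\Delta(p')=F(p')-F(p)-\langle\nabla F(p),p'-p\rangle\ge0,\qquad \psi(p')=z(p')+|x'-x|^2+|b'-b|^2.$$
For $\lambda>0$, let $p_\lambda$ minimize $\Delta+\lambda\psi$ on this ball. Comparing with $p$ shows that $\psi(p_\lambda)\le0$ and $\Delta(p_\lambda)=O(\lambda)$. In particular, $z(p_\lambda)\le0$.

Let $p'$ be a limit point of $p_\lambda$ as $\lambda\downarrow0$. Then $\Delta(p')=0$. The tangent plane is the only affine minorant touching at $p$, so (b) gives $z(p')\ge0$. Together with $\psi(p')\le0$, this forces $x'=x$ and $b'=b$. Now $\Delta(p')=0$ and $\nabla^2_{w_1}f\succ0$ force $w_1'=w_1$. Hence $p_\lambda\to p$.

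For small $\lambda$, the minimizer $p_\lambda$ is therefore interior to the ball, and $F$ is differentiable there. Its first-order conditions read
$$\nabla_{w_1}F(p_\lambda)=c,\qquad \nabla_{(x,b)}F(p_\lambda)=g^0-\lambda\,(y,1)+o(\lambda).$$

*Step 3: counting dimensions.* By Step 2, the limits in (T5), taken for $\mathcal G_c$ at $g^0$, include all vectors $-\kappa(y,1)$ with $\kappa>0$ and $y\in Y$. These form a set of dimension $\dim Y+1\ge n$. So $\dim\mathcal G_c\ge n$.

This holds for every value $c$ of $\nabla_{w_1}f$. Those values fill an open subset of $\mathbb R^\rho$, because $\nabla^2_{w_1}f\succ0$. Now (T3) and (T2) give (5). ∎

**Proof of Theorem 1.** By (T1), $F$ is tame. For a set $I$ of rows, define
$$Z_I=\{p\in\Omega:\ z_i=0\text{ for }i\in I,\quad z_i<0\text{ for }i\notin I\}.$$
This is a manifold with coordinates $y$, $(x_i)_{i\in I}$ and $w=(x_i,b_i)_{i\notin I}$. We prove the following by induction on $k=0,\dots,m$.

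> There are a set $I$ of $m-k$ rows and a nonempty tame open set $O\subseteq Z_I$ on which $F|_{Z_I}$ is $C^2$ and $\operatorname{rank}\nabla^2_wF\ge kn$.

For $k=0$, the manifold contains the origin, and (T4) gives the claim.

Suppose the claim holds for some $k<m$. For each $i\in I$, the points of $O$ at which the conclusion of Lemma 1 holds with that $i$ form a tame set. These finitely many sets cover $O$, so one of them has interior. Shrink $O$ so that a single $i$ works throughout, and let $I'=I\setminus\{i\}$.

Let $\xi$ be any value of $(x_j)_{j\in I'}$ that occurs in $O$. The equations
$$x_j=\xi_j,\qquad b_j=-\langle\xi_j,y\rangle\qquad(j\in I')$$
define an *affine* space $E_\xi$ with coordinates $(y,w,x_i,b_i)$. Thus $F$ is convex on $E_\xi\cap\Omega$. Choose a ball $U\subset E_\xi\cap\Omega$ centered in $O$. Take it so small that $z_j<0$ on $U$ for all $j\notin I$, and that $U\cap\{z_i=0\}\subseteq O$.

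Hypothesis (a) of Lemma 2 holds on $U$ with $\rho=kn$, and hypothesis (b) holds by the choice of $i$. So on a nonempty open subset of $E_\xi\cap Z_{I'}$, the function $F|_{E_\xi}$ is $C^2$ and its Hessian in $(w,x_i,b_i)$ has rank at least $(k+1)n$.

The set of all points of $Z_{I'}$ having this property within their own slice is tame. It has full-dimensional fibers over an open set of $\xi$, so it has interior by (T3). An application of (T4) completes the induction step.

At $k=m$ we obtain an open $O\subset\Omega$ on which all $z_i<0$, $F$ is $C^2$, and
$$\operatorname{rank}\nabla^2F\ge mn=n^2(A-1).$$

*(i)* Take a minimizing sequence $\theta_k$ at a point $p\in O$. The slopes of $-L(\theta_k,\cdot)$ are bounded, and each of their limit points is a subgradient at $p$. So they converge to $\nabla F(p)$. Hence $\nabla F(O)$ lies in the closure of a tame image of $\Theta$, which has dimension at most $d$. By (T4), $d\ge mn$.

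*(ii)* If $p\in O$ and $p'\in\mathcal P_0$ share a minimizer, then $F$ is affine on the segment between them. By (P), $p'-p\in\ker\nabla^2F(p)$. This kernel has dimension at most $n+m(n+1)-mn=nA$. ∎

**Proof of Corollary 1.** Let $n'=\lfloor n/K\rfloor$, which we may assume is positive. Build the family of Appendix A.1 on $n'$ states, with two changes.

First, every transition into a non-terminal state $j$ passes through a corridor of $K-1$ new states leading to $j$. In a corridor, $a_0$ advances and all other actions lead to $\bot$. In any leftover state, $a_0$ leads to $\top$ and all other actions lead to $\bot$. Second, replace $\gamma$ by $\gamma^K$ in (3) and in the definition of $\Omega$.

The advantage of row $i$ with respect to $\pi_0$ is still $\gamma z_i$, and $a_0$ is uniquely optimal in all added states. A fragment of length $K$ contains at most one transition whose law depends on $(y,x,b)$. So the risk is affine on $\Omega$, with coefficients that are tame in $\theta$. Lemma 1 and the proof of Theorem 1(i) now apply with $n'$ in place of $n$. ∎

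**Proof of Theorem 2.** *(i)* Let $p(x,y)\in\Omega$ be the environment with $b_i=-\langle x_i,y\rangle$ for all $i$, so that every action ties. Set
$$\tau=\frac{\epsilon^{1/(2\alpha)}}{64},\qquad h=\frac{2^{11}Cn}{\gamma}\,\epsilon^{1-1/(2\alpha)}.$$
Let $\mathcal X$ be a grid of spacing $h$ in the allowed box of $x$'s, with $|\mathcal X|\ge(\gamma/(8nh))^{mn}$.

For fixed $x$, the map $y\mapsto p(x,y)$ is affine. So $f_x(y)=F(p(x,y))$ is convex, with values in $[-1,0]$. Its coordinate slopes on $[-\frac1{32},\frac1{32}]^n$ are therefore at most $32$ in absolute value. With $e_j$ the $j$th unit vector, put
$$\delta_j(x,y)=f_x(y+\tau e_j)+f_x(y-\tau e_j)-2f_x(y)\ge0.$$
The integral of $\delta_j$ over $y_j\in[-\frac1{64},\frac1{64}]$ telescopes to two boundary terms, each at most $32\tau^2$ in absolute value. So the mean of $\sum_j\delta_j$ over $y\in[-\frac1{64},\frac1{64}]^n$ is at most $2^{11}n\tau^2$. By averaging and Markov's inequality, there is a $y$ for which at least half of the $x\in\mathcal X$ satisfy
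$$\sum_j\delta_j(x,y)\le2^{12}n\tau^2=n\epsilon^{1/\alpha}.$$
Fix this $y$, and call these $x$ *good*.

Suppose one $\theta$ minimizes the risk at both $p(x,y)$ and $p(x',y)$, where $x$ is good. The two excess risks $\mathcal E(\theta,p(x,y\pm\tau e_j))$ sum to $\delta_j(x,y)$. Since $\mathcal E(\theta,\cdot)$ is convex, it is at most $n\epsilon^{1/\alpha}$ at both midpoints
$$p_\pm=\tfrac12\,p(x',y)+\tfrac12\,p(x,y\pm\tau e_j).$$
By (2), $\mathrm{Reg}(\pi_\theta,p_\pm)\le2Cn\epsilon$.

On the other hand, a direct computation gives
$$z_i(p_\pm)=\mp\frac\tau4\,(x_{ij}-x'_{ij}),$$
and $p_+$ and $p_-$ have the same $x$ coordinates. By (4), $v_{\pi_\theta}-v_0$ takes opposite values in the two environments. Adding the two regrets at the state of row $i$, and using (4) again, gives
$$\frac{\gamma\tau}4\,|x_{ij}-x'_{ij}|\ \le\ \mathrm{Reg}(\pi_\theta,p_+)+\mathrm{Reg}(\pi_\theta,p_-)\ \le\ 4Cn\epsilon .$$
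Thus $|x_{ij}-x'_{ij}|\le h/2$ for all $i$ and $j$. Distinct good grid points therefore have disjoint sets of minimizers, and $|\Theta|\ge|\mathcal X|/2$. Substituting $h$ gives the stated bound.

*(ii)* Let $V_\pi(p)=\sum_sv_\pi(s)$, summed over non-terminal states. This function is smooth on a neighborhood of the compact convex set $\mathcal P$. So there is a $\kappa>0$ such that, for all $\pi$ and all $p,q\in\mathcal P$,
$$|V_\pi(p)-V_\pi(q)-\langle\nabla V_\pi(q),p-q\rangle|\le\kappa|p-q|^2.$$
Let $\theta=(q,\pi)$, where $\pi=\pi_\theta$ is any deterministic policy and $q$ belongs to a net of $\mathcal P$ of radius $\sqrt{\epsilon/(2\kappa)}$. The net can be chosen with $O(\epsilon^{-nA(n+1)/2})$ points. Define
$$L(\theta,p)=-V_\pi(q)-\langle\nabla V_\pi(q),p-q\rangle+\kappa\big(|q|^2-2\langle q,p\rangle\big).$$
This is affine in $p$, with coefficients bounded independently of $\epsilon$. Since $\mu$ has full support, it is the risk of a real-valued loss that is bounded independently of $\epsilon$. Moreover,
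$$-V_\pi(p)\ \le\ L(\theta,p)+\kappa|p|^2\ \le\ -V_\pi(p)+2\kappa|p-q|^2.$$
Compare $\theta$ with the parameter formed by an optimal policy $\pi^*$ and the net point nearest to $p$. This gives
$$\mathcal E(\theta,p)\ge V_{\pi^*}(p)-V_\pi(p)-\epsilon\ge\mathrm{Reg}(\pi,p)-\epsilon.$$
Shifting and rescaling the loss into $[0,1]$ yields (2) with $\alpha=1$. ∎

**Proof of Theorem 3.** Up to a constant independent of $\theta$, the quantity $nA\cdot L(\theta,p)$ equals
$$\Phi(\theta)=\sum_{s,a}\mathrm{KL}\big(p(\cdot\mid s,a)\,\big\|\,\tilde p_\theta(\cdot\mid s,a)\big)+\frac{\eta^2}8|\theta|.$$
The empty word has $\Phi\le nA\ln(n+2)$, and every word too long to belong to $\Theta$ has a larger value. Hence the minimum of $\Phi$ over $\Theta$ is also its minimum over all words.

Fix $\theta$, and let
$$e=\max_{s,a}\big|\big\langle p(\cdot\mid s,a)-\tilde p_\theta(\cdot\mid s,a),\ \tilde v_\theta\big\rangle\big|.$$
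Append the letter $(s,a,\sigma)$ given by a maximizing pair and the sign of its inner product. The divergence of that row decreases by
$$\sigma\eta\,\mathbb E_p[\tilde v_\theta]-\ln\mathbb E_{\tilde p_\theta}\big[\exp(\sigma\eta\tilde v_\theta)\big]\ \ge\ \eta e-\frac{\eta^2}8,$$
by Hoeffding's lemma and $0\le\tilde v_\theta\le1$. The penalty increases by $\eta^2/8$. Therefore
$$nA\,\mathcal E(\theta,p)\ge\eta e-\frac{\eta^2}4,$$
and the assumed bound on the excess risk gives $e\le\eta/2$.

In the model, $\tilde v_\theta$ is the fixed point of both the Bellman optimality operator and the operator of $\pi_\theta$. Its residual under each of the corresponding operators of $p$ is at most $\gamma e$. By contraction, $v^*$ and $v_{\pi_\theta}$ are both within $\gamma e/(1-\gamma)$ of $\tilde v_\theta$. So
$$\mathrm{Reg}(\pi_\theta,p)\le\frac{2\gamma e}{1-\gamma}\le\frac\eta{1-\gamma}=\epsilon .$$
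Finally, there are $2nA$ letters, so $\log_2|\Theta|\le\big(1+8nA\ln(n+2)/\eta^2\big)\log_2(2nA)$. ∎
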